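# Exact Rates of Directional Convergence of Deep Linear Networks from Arbitrary Initialization under Spherically Symmetric Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow for $N$-layer linear networks with logistic loss on spherically symmetric, zero-margin data. Lin, Sun and Zhang proved that the angle $\theta(t)$ to the target eventually decays at a linear rate if the layers are exactly balanced. We remove balancedness and determine all possible rates. For Gaussian data, and more generally under a mild inverse-moment condition, balanced networks satisfy $\ln(1/\theta(t))\sim c\,t^{2N/(N+2)}$ with an explicit constant. In contrast, if the first hidden layer has at least two neurons, almost every initialization satisfies $\theta(t)\sim C\,t^{-(2N+3)/(N+2)}$. Every trajectory whose predictor does not collapse to zero either aligns exactly, has the first rate, or has a rate $t^{-(2N+m)/(N+2)}$ for an integer $m\ge3$.

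## 1 Introduction

**Non-local analysis of deep linear classifiers.** Most results on the direction of a deep classifier concern finite data with a positive margin, and begin once the loss is already small enough [7, 8, 13]. Lin, Sun and Zhang [10] (see also [11]) analyzed the whole trajectory for a population problem without a margin. Their inputs are spherically symmetric and labeled by a halfspace.

**Balanced initialization: a gap in the rate.** Their main theorem [10, Theorem 3] concerns exactly balanced networks of depth $N>2$. It gives polynomial decay of the angle up to an unspecified time $T$, and decay $e^{-ct}$ afterwards. Its lower bound is $e^{-Ct^{N/2}}$, so the true rate is left open.

**Unbalanced initialization: no rate.** Balanced networks form a set of measure zero. The imbalance is conserved while the weights diverge, so one might expect it to have no effect on the final rate. We show that it changes the type of convergence.

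### 1.1 Our Contributions

- **Sharp rate for balanced networks.** Under the hypotheses of [10], we prove an explicit bound of the form $\exp(-c\,t^{2N/(N+2)})$. It holds from time zero and involves no transition time (Theorem 1). An inverse-moment condition gives a matching lower bound and the exact asymptotic constant.

- **Classification for every initialization.** Each trajectory that does not collapse has an *order* $m\in\{3,4,\dots,\infty\}$, which determines its rate (Theorem 2). The depth, widths, scale and imbalance are arbitrary.

- **Exact generic rate.** If the first hidden width is at least two, almost every initialization has order $3$. Balancing the first $j$ pairs of adjacent layers raises the order to at least $j+3$. This is sharp until all pairs are balanced.

### 1.2 Additional Related Work

**Layer imbalance.** The conservation of imbalance appears in [3, 5]. Ji and Telgarsky [7] used it to show that diverging layers become nearly rank one, and our coordinates refine that observation. For the square loss, approximate balance [2] or suitable imbalance [15, 1] gives linear convergence under further conditions. Watanabe et al. [16] study square-loss scaling laws through a norm-dependent time change, with imbalance as an error term. We use a similar time change, but here the imbalance produces the leading term.

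**Spherical data.** Meng et al. [14] write the population loss on the sphere as a radial function minus a linear one, and prove directional convergence for a single layer. Lemma 1(i) is this decomposition. Its tangential part is [10, Lemma 2].

**Dynamical tools.** Separating a fast angle from slow remaining variables is an idea from singular perturbation theory [6], though we use no theorem from it. We also need the auxiliary fact that collapse has measure zero. The analogous question for the square loss was raised in [4]. Strict-saddle theory [9] does not suffice, so we include a proof based on Liouville's formula and the classical invariant-cone argument.

## 2 Preliminaries

Let $d\ge2$ and $N\ge2$. An input $x\in\mathbb R^d$ has label $y=\operatorname{sgn}(v^\top x)$, where $\|v\|=1$. The parameters are $W=(W_1,\dots,W_N)\in\mathbb R^n$, with $W_k\in\mathbb R^{d_k\times d_{k-1}}$, $d_0=d$ and $d_N=1$. Define
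$$w=(W_N\cdots W_1)^\top,\qquad L(w)=\mathbb E\ln(1+e^{-yw^\top x}),\qquad g=-\nabla L(w).$$
With $a_k=(W_N\cdots W_{k+1})^\top$ and $a_N=1$, gradient flow $\dot W=V(W)$ reads
$$\dot W_k=a_k\,(W_{k-1}\cdots W_1g)^\top. \tag{1}$$
It exists for all $t\ge0$, since $\int\|\dot W\|^2dt\le L(w(0))$. By (1), the *imbalances*
$$D_k=W_kW_k^\top-W_{k+1}^\top W_{k+1},\qquad 1\le k<N,$$
are constant. The network is *balanced* if they all vanish.

**Notation.** Norms are spectral for single matrices and Euclidean for vectors and tuples. We write $r=\|w\|$ and $\bar w=w/r$, and $\theta\in[0,\pi]$ is the angle between $w$ and $v$. The symbol $\sim$ means that the ratio tends to one. Positive constants $c,C$ may change between lines. At a zero of a vector, the derivative of its norm is the right derivative.

### 2.1 Data distribution assumption

**Assumption 1** *The law of $x$ is invariant under orthogonal maps, and $0<\mathbb E\|x\|^2<\infty$.*

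This is the setting of [10], and we assume it throughout. It makes $L$ convex and $C^2$ with bounded Hessian. With $\lambda=(x_1^2+x_2^2)^{1/2}$, put
$$\mu=\frac{\mathbb E|x_1|}{2},\qquad \psi(r)=\mathbb E\frac{|x_1|}{1+e^{r|x_1|}},\qquad \beta=\frac\pi6\,\mathbb E\big[\lambda^{-1}\mathbb 1_{\{\lambda>0\}}\big]\in(0,\infty].$$
Our $\mu$ is $c_0/\pi$ in [10]. We have $\beta<\infty$ whenever $\mathbb E\|x\|^{-1}<\infty$, which covers Gaussian data and uniform data on a sphere.

**Lemma 1** *(i) For $w\neq0$,*
$$L(w)\ge\mu r(1-\cos\theta),\qquad g=\mu(v-\bar w)+\psi(r)\bar w.$$
*For every $w$, $\|g\|\ge\psi(r)>0$.*

*(ii) We have $r|\psi'(r)|\le C\psi(r)$. As $r\to\infty$, $\psi(r)\to0$ and $r^2\psi(r)\to\beta$.*

The proof is in Appendix A.

## 3 Warm-up: Balanced Case

Let $\sigma_0=r(0)^{1/N}$ and $\kappa=\cos^2(\theta(0)/2)$, and define
$$\beta_-=\inf_{r\ge\kappa^Nr(0)}r^2\psi(r),\qquad \beta_+=\sup_{r>0}r^2\psi(r),$$
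$$\Gamma_b(t)=\frac{\big(\sigma_0^{N+2}+(N+2)bt\big)^{\frac{2N}{N+2}}-\sigma_0^{2N}}{2Nb}.$$

**Theorem 1** *Suppose the network is balanced, $w(0)\ne0$ and $0<\theta(0)<\pi$. Then $\beta_->0$. For all $t\ge0$ we have $r(t)\ge\kappa^Nr(0)$ and*
$$\tan\frac{\theta(t)}2\le\tan\frac{\theta(0)}2\,\exp\big(-\mu\kappa^{N-2}\Gamma_{\beta_-}(t)\big).$$
*If $\beta<\infty$, then $\beta_+<\infty$ and*
$$\tan\frac{\theta(t)}2\ge\tan\frac{\theta(0)}2\,\exp\big(-\mu\Gamma_{\beta_+}(t)\big).$$

Proof: The claims about $\beta_\pm$ follow from Lemma 1. Balanced networks obey $\dot w=r^{2-2/N}\big(g+(N-1)\bar w\bar w^\top g\big)$ [3]. Put $\sigma=r^{1/N}$. While $w\neq0$, Lemma 1 gives
$$\dot\sigma=\sigma^{N-1}\big(\psi(r)-\mu(1-\cos\theta)\big),\qquad \dot\theta=-\mu\sigma^{N-2}\sin\theta.$$
Hence $\nu=\sigma\cos^2(\theta/2)$ satisfies $\dot\nu=\nu\sigma^{N-2}\psi(r)>0$. Thus $\sigma\ge\nu\ge\kappa\sigma_0$, and $w$ never vanishes. Since $\theta$ decreases, $\nu/\sigma\ge\kappa$. Therefore
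$$\frac{d}{dt}\nu^{N+2}=(N+2)\Big(\frac\nu\sigma\Big)^{N+2}r^2\psi(r)\ge(N+2)\kappa^{N+2}\beta_-,\qquad \frac d{dt}\sigma^{N+2}\le(N+2)\beta_+.$$
It follows that
$$\kappa^{N+2}\big(\sigma_0^{N+2}+(N+2)\beta_-t\big)\le\sigma^{N+2}\le\sigma_0^{N+2}+(N+2)\beta_+t.$$
Insert these bounds in $\frac d{dt}\ln\tan(\theta/2)=-\mu\sigma^{N-2}$ and integrate. $\square$

**Comparison.** For $N>2$, the exponent $2N/(N+2)$ lies strictly between the exponents $1$ and $N/2$ of [10, Theorem 3]. Also $\Gamma_b(t)\ge\sigma_0^{N-2}t$, so the rate is at least linear from the start.

## 4 Deep Linear Networks with Arbitrary Initialization

### 4.1 Main results

A trajectory *collapses* if $L(w(t))\ge\ln2$ for all $t\geq 0$. We will see that then $w(t)\to0$, and that otherwise $r(t)\to\infty$. A non-collapsing trajectory has

- *order $m<\infty$* if $\theta(t)\sim C\,\psi(r(t))\,r(t)^{-m/N}$ for some $C>0$;
- *order $\infty$* if $\ln(1/\theta(t))\sim\mu\int_0^tr(s)^{1-2/N}ds$, or if $\theta(t)=0$ for all large $t$.

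**Theorem 2** *Under Assumption 1, the following hold for every depth $N\ge2$ and all widths.*

*(a) Every non-collapsing trajectory has a unique order $m\in\{3,4,\dots\}\cup\{\infty\}$.*

*(b) If $d_1\ge2$, then Lebesgue-almost every initialization does not collapse and has order $3$.*

*(c) Consider a non-collapsing trajectory. If $D_1,\dots,D_j$ are multiples of the identity, its order is at least $j+3$. If all the $D_k$ are such multiples, or if $d_1=1$, its order is $\infty$. If all hidden widths are at least two, then for each $0\le j\le N-2$ some trajectory with $D_1=\dots=D_j=0$ has order exactly $j+3$.*

*(d) Suppose $\beta<\infty$. Finite order $m$ gives*
$$\theta(t)\sim C\,t^{-\frac{2N+m}{N+2}}\qquad\text{for some }C>0.$$
*Order $\infty$ gives either $\theta(t)=0$ for all large $t$, or*
$$\ln\frac1{\theta(t)}\sim\frac{\mu}{2N\beta}\big((N+2)\beta t\big)^{\frac{2N}{N+2}}.$$

**Remark 1** *Take Gaussian data, $d_1\ge2$ and independent Gaussian initial weights of any positive variances. Then almost surely $\theta(t)\sim Ct^{-7/4}$ for two layers and $\theta(t)\sim Ct^{-9/5}$ for three layers.*

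**Remark 2** *The proof also shows that, without collapse,*
$$\lim_{t\to\infty}\frac{\theta}{\psi(r)r^{-3/N}}\le\frac{\|D_1\|}{\mu}\Big(\sum_k\|D_k\|\Big)^{1/2}.$$
*A small generic imbalance therefore gives a small constant, but the same exponent.*

**Comparison.** Theorem 3 of [10] covers a null set of initializations and bounds the rate from two sides that do not match. Theorem 2 covers every initialization and gives exact asymptotics. When $\beta<\infty$ and $d_1\ge2$, it shows that the linear rate of [10] cannot extend to any set of positive measure. In particular, it does not extend to approximately balanced networks.

### 4.2 Technical lemmas

The proofs for this subsection are in Appendix B. We first choose coordinates in which the network has a finite limit as its norm diverges.

For $w\ne0$, set
$$u_k=a_k/\|a_k\|,\qquad P_k=I-u_ku_k^\top,\qquad s_k=\|a_{k-1}\|/\|a_k\|.$$
Then $u_0=\bar w$, $r=s_1\cdots s_N$ and $W_k^\top u_k=s_ku_{k-1}$. Consequently
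$$W_k=(s_ku_k+q_k)u_{k-1}^\top+R_k,\qquad q_k=P_kW_ku_{k-1},\quad R_k=P_kW_kP_{k-1}, \tag{2}$$
where $q_N=0$ and $R_N=0$. Define
$$\sigma=s_N,\qquad\epsilon=1/\sigma,\qquad\delta_k=s_k^2-\sigma^2,\qquad p_k=P_kD_ku_k,$$
$$\xi=\big(u_0,\dots,u_{N-1};\,(\delta_k,p_k,R_k)_{1\le k<N}\big).$$
The constraints $\|u_k\|=1$, $u_k^\top p_k=0$ and $R_k=P_kR_kP_{k-1}$ define a closed submanifold $\mathcal M$ of a Euclidean space $\mathcal E$. It is a vector bundle over a product of spheres. Note that
$$r=\epsilon^{-N}\prod_k(1+\epsilon^2\delta_k)^{1/2}. \tag{3}$$

Below, $M$ is any number larger than $\max_k\|D_k\|$, and constants may depend on $M$.

**Lemma 2** *The map $W\mapsto(\epsilon,\xi)$ is a diffeomorphism from $\{w\neq0\}$ onto an open subset of $(0,\infty)\times\mathcal M$. Moreover $\|\xi\|\le C$, and both $\|q_k\|^2$ and $\|R_k\|^2$ are at most $\sum_{i\ge k}\|D_i\|$.*

**Lemma 3** *On a collapsing trajectory, $\|W\|$ is nonincreasing and $w\to0$. On every other trajectory, $\sigma\to\infty$, $r\sim\sigma^N$ and $\theta\to0$.*

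Let $\eta=u_0-v$, so that $\|\eta\|=2\sin(\theta/2)$, and abbreviate $\psi=\psi(r)$. Lemma 1 gives $g=\rho u_0+\zeta$, where
$$\rho=\psi-\tfrac\mu2\|\eta\|^2,\qquad \zeta=\mu P_0v=-\mu\eta+\tfrac\mu2\|\eta\|^2u_0. \tag{4}$$
From now on, a prime denotes differentiation in the time $\tau$ defined by $d\tau=r\sigma^{-2}dt$. Without collapse, $\tau\to\infty$ by Lemma 3.

**Lemma 4** *While $w\ne0$,*
$$\epsilon'=-\rho\epsilon,\qquad \xi'=\rho X+Y\zeta,\qquad \eta'=\rho F+A\zeta, \tag{5}$$
*where $X,Y,F,A$ are functions of $(\epsilon,\xi)$. The functions $X/\epsilon^2$, $Y$, $F/\epsilon^3$ and $(A-I)/\epsilon^2$ extend real-analytically to a neighborhood of $\{0\}\times\mathcal E$. For small $\epsilon$,*
$$\eta'=-\mu\eta+\rho F+O\big((\epsilon^2+\|\eta\|)\|\eta\|\big),\qquad |(\ln\epsilon)'|+|(\ln\psi)'|\le C(\psi+\|\eta\|). \tag{6}$$
*If $p_1=\dots=p_j=0$ for some $0\le j\le N-2$ (no condition when $j=0$), then*
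$$F=(j+1)\,\epsilon^{j+3}R_1^\top\cdots R_{j+1}^\top p_{j+1}+O(\epsilon^{j+4}). \tag{7}$$
*If all $p_k$ vanish, or if $R_1=0$, then $F=0$.*

Thus the angle is contracted at rate $\mu$ and driven by the term $\rho F$, which comes from the imbalance.

**Lemma 5** *For every sufficiently small $\epsilon_M>0$, the open set*
$$G_M=\big\{W:\ w\ne0,\ \max_k\|D_k\|<M,\ \epsilon<\epsilon_M,\ \|\eta\|<\epsilon^2\psi\big\}$$
*is forward invariant and contains no collapsing point. Every non-collapsing trajectory with $\max_k\|D_k\|<M$ enters it. Inside $G_M$ we have $\psi/2\le\rho\le\psi$ and $\rho/\psi\to1$. Also $\xi$ has a limit $\xi_\infty$, with $\|\xi-\xi_\infty\|\le C\epsilon^2$.*

**Lemma 6** *Consider a non-collapsing trajectory as $\tau\to\infty$.*

*(i) If $\rho F=\psi\epsilon^m(f+o(1))+o(1)\|\eta\|$ for a fixed vector $f$, then $\eta/(\psi\epsilon^m)\to f/\mu$.*

*(ii) If $\rho F=o(1)\|\eta\|$, then the trajectory has order $\infty$.*

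**Proposition 1** *The collapsing initializations form a null set.*

### 4.3 Proof of Theorem 2

**Proof of (a).** The loss need not be analytic at infinity, so we cannot expand the trajectory itself in $\epsilon$. We compare it with an analytic curve whose equation does not involve the loss.

**Step 1: the comparison curve.** Let $Z=X-YA^{-1}F$, so that $Z/\epsilon^2$ is analytic. Eliminating $\zeta$ from (5) gives
$$\xi'=\rho Z+YA^{-1}\eta'. \tag{8}$$
Let $\hat\xi(\epsilon)$ solve
$$\frac{d\hat\xi}{d\epsilon}=-\frac{Z(\epsilon,\hat\xi)}{\epsilon},\qquad\hat\xi(0)=\xi_\infty.$$
The right side is analytic near $(0,\xi_\infty)$. Hence $\hat\xi$ and $\hat F(\epsilon):=F(\epsilon,\hat\xi(\epsilon))$ are analytic near zero.

Either $\hat F=f\epsilon^m+O(\epsilon^{m+1})$ with $f\ne0$ and an integer $m\ge3$, or $\hat F\equiv0$. In the second case set $m=\infty$ and interpret $\epsilon^m$ as $0$.

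**Step 2: distance to the curve.** Put $\Delta=\xi-\hat\xi(\epsilon)$, which tends to zero. Since $(\hat\xi(\epsilon))'=\rho Z(\epsilon,\hat\xi)$, for large $\tau$ we have
$$\|\Delta'\|\le C\rho\epsilon^2\|\Delta\|+C\|\eta'\|,\qquad \|F-\hat F\|\le C\epsilon^3\|\Delta\|. \tag{9}$$
By (6),
$$\|\eta\|'\le-\tfrac\mu2\|\eta\|+\rho\|F\|,\qquad\|\eta'\|\le2\mu\|\eta\|+\rho\|F\|.$$
Integrating the first inequality and using it in the second gives
$$\int_\tau^\infty\|\eta'\|\le4\|\eta(\tau)\|+5\int_\tau^\infty\rho\|F\|.$$
Let $\Theta(\tau)=\sup_{s\ge\tau}\|\Delta(s)\|$, and note that $\int_\tau^\infty\rho\epsilon^i=\epsilon(\tau)^i/i$. Integration of (9) yields
$$\Theta\le C\epsilon^2\Theta+C\|\eta\|+C\epsilon^m.$$
Therefore $\|\Delta\|\le C(\|\eta\|+\epsilon^m)$ for large $\tau$.

**Step 3: the rate.** By (9),
$$\rho F=\rho\hat F+O\big(\rho\epsilon^3(\|\eta\|+\epsilon^m)\big).$$
If $m<\infty$, Lemma 6(i) gives $\theta\sim\mu^{-1}\|f\|\psi\,r^{-m/N}$. If $m=\infty$, Lemma 6(ii) applies.

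Different finite orders exclude each other because $r\to\infty$. They exclude order $\infty$ because (6) gives $\ln(\psi\epsilon^m)=o(\tau)$ for finite $m$.

**Proof of (b).** By (7) with $j=0$ and Lemma 6(i),
$$\frac{\eta}{\psi\epsilon^3}\longrightarrow\frac1\mu\,R_1^\top p_1\Big|_{\xi_\infty}. \tag{10}$$
Together with Lemma 2, this proves Remark 2. We must show that the limit is nonzero almost everywhere.

**Step 1: limits remain separated.** Take two points of $G_M$ with the same $\epsilon$ and the same $u_0$. Parameterize both trajectories by $s=\ln\sigma$, so $ds=\rho\,d\tau$. With $h=\zeta/\rho=O(\epsilon^2)$,
$$\frac{d\xi}{ds}=X+Yh,\qquad\frac{d\eta}{ds}=F+Ah.$$
Mark the second trajectory with a tilde, and now let $\Delta$ denote the difference between the two at equal $s$.

By (3) and Lemma 1(ii), $|\Delta\psi|\le C\psi\epsilon^2\|\Delta\xi\|$. By (4),
$$|\Delta\rho|\le C\epsilon^2\big(\psi\|\Delta\xi\|+\|\Delta\eta\|\big),\qquad \Delta\zeta=-\mu\Delta\eta+O(\epsilon^2\|\Delta\eta\|).$$
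Consequently
$$\Delta h=\frac{\Delta\zeta-\tilde h\,\Delta\rho}{\rho}=-\frac\mu\rho\Delta\eta+O\Big(\frac{\epsilon^2}{\rho}\|\Delta\eta\|+\epsilon^2\|\Delta\xi\|\Big).$$
The Lipschitz constants of $X$ and $F$ in $\xi$ are $O(\epsilon^2)$, and those of $Y$ and $A$ are bounded. For small $\epsilon_M$ we obtain
$$\frac d{ds}\|\Delta\eta\|\le-\frac{\mu}{2\rho}\|\Delta\eta\|+C\epsilon^2\|\Delta\xi\|,\qquad \Big\|\frac{d\Delta\xi}{ds}\Big\|\le\frac C\rho\|\Delta\eta\|+C\epsilon^2\|\Delta\xi\|.$$
Initially $\Delta\eta=0$. The first inequality therefore gives $\int\rho^{-1}\|\Delta\eta\|\,ds\le C\int\epsilon^2\|\Delta\xi\|\,ds$, and the second gives
$$\int\Big\|\frac{d\Delta\xi}{ds}\Big\|\,ds\le C\epsilon_M^2\sup_s\|\Delta\xi\|.$$
Choose $\epsilon_M$ with $C\epsilon_M^2\le1/3$. Then $\sup_s\|\Delta\xi\|\le\frac32\|\Delta\xi_{\rm initial}\|$, and
$$\|\Delta\xi_\infty\|\ge\tfrac12\|\Delta\xi_{\rm initial}\|. \tag{11}$$

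**Step 2: the exceptional set is null.** The fibers $\mathcal M_u=\{\xi\in\mathcal M:u_0=u\}$ all have dimension $n-d$, and $\xi_\infty\in\mathcal M_v$.

The set $\mathcal N=\{\xi\in\mathcal M_v:R_1^\top p_1=0\}$ is null in $\mathcal M_v$. Indeed, for fixed $u_k$'s, the pair $(R_1,p_1)$ ranges over a vector space on which $R_1^\top p_1$ is a nonzero polynomial map. This uses $d,d_1\ge2$.

Fix $\epsilon$ and $u_0$. By (11), the points of this slice of $G_M$ with $\xi_\infty\in\mathcal N$ form a Lipschitz image of a subset of $\mathcal N$. They therefore have zero $(n-d)$-dimensional Hausdorff measure. The map $W\mapsto\xi_\infty$ is Borel, being a pointwise limit of continuous maps. Lemma 2 and Fubini's theorem show that $\{W\in G_M:\xi_\infty\in\mathcal N\}$ is null.

Each time-$t$ map of the flow is a $C^1$ diffeomorphism onto its image, so preimages of null sets are null. Take the union over integer $M$ and integer $t$. Lemma 5, Proposition 1 and (10) now give (b).

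**Proof of (c).** If $D_k$ is a multiple of the identity, then $p_k=0$ along the trajectory. For $j\le N-2$, (7) and Lemma 6(i) give
$$\frac\eta{\psi\epsilon^{j+3}}\longrightarrow\frac{j+1}\mu\,R_1^\top\cdots R_{j+1}^\top p_{j+1}\Big|_{\xi_\infty}. \tag{12}$$
So the order is at least $j+3$. If all $p_k$ vanish, or if $d_1=1$ (which forces $R_1=0$), then $F=0$ and Lemma 6(ii) applies.

For sharpness, first let $d_0=\dots=d_{N-1}=2$. For large $\sigma$, put $B=\operatorname{diag}(\sigma,1)$ and $u=(\cos\sigma^{-2},\sin\sigma^{-2})^\top$. Take
$$W_1=BQ,\qquad W_k=B\ \ (2\le k\le j+1),\qquad W_k=\sigma uu^\top\ \ (j+1<k<N),\qquad W_N=\sigma u^\top,$$
where the rotation $Q$ is chosen so that $\bar w=v$.

The only nonzero imbalance is $D_{j+1}=B^2-\sigma^2uu^\top$, which stays bounded as $\sigma\to\infty$. So these points lie in one $G_M$ for large $\sigma$. Since $u_{j+1}=u$,
$$\|p_{j+1}\|=(\sigma^2-1)\sin(\sigma^{-2})\cos(\sigma^{-2})\to1.$$
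For $k\le j+1$, the triangular form (2) gives $\|R_k\|=|\det W_k|/s_k\to1$. The spaces $u_k^\perp$ are lines, so $\|R_1^\top\cdots R_{j+1}^\top p_{j+1}\|\to1$.

By Lemma 5, this vector changes by $O(\sigma^{-2})$ along the trajectory. The limit in (12) is therefore nonzero for large $\sigma$. For larger dimensions, pad with zeros and rotate the input space.

**Proof of (d).** By (5) and Lemma 1(ii),
$$\frac d{dt}\sigma^{N+2}=(N+2)\sigma^Nr\rho\longrightarrow(N+2)\beta.$$
Hence $\sigma\sim S(t):=((N+2)\beta t)^{1/(N+2)}$. It follows that
$$\psi\,r^{-m/N}\sim\beta S^{-2N-m},\qquad\int_0^tr^{1-2/N}\sim\frac{S^{2N}}{2N\beta}.$$
Substitute these in the definition of the order. $\square$

## 5 Conclusion

We have classified the rates of directional convergence of deep linear networks on spherically symmetric data. When $\beta<\infty$, exact balance gives the rate $\exp(-\Theta(t^{2N/(N+2)}))$, whereas almost every initialization with $d_1\ge2$ gives $t^{-(2N+3)/(N+2)}$. The results concern gradient flow. Unlike Theorem 1, Theorem 2 is asymptotic and does not bound the time an unbalanced trajectory spends near saddle points.

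# A Missing Proofs in Section 2

## A.1 Proof of Lemma 1

Proof of (i): For $y=\pm1$,
$$\ln(1+e^{-yz})=\ln(1+e^{-|z|})+\tfrac12(|z|-yz).$$
Symmetry gives $\mathbb E|w^\top x|=2\mu r$ and $\mathbb E[yx]=2\mu v$. Hence
$$L(w)=\mathbb E\ln(1+e^{-r|x_1|})+\mu(r-v^\top w).$$
This gives the lower bound on $L$, and differentiation gives $g=\mu v-(\mu-\psi)\bar w$. Since $0<\psi\le\mu$, we have $\|g\|\ge\psi$. At $w=0$, $g=\mu v$ and $\psi=\mu$.

Proof of (ii): Conditioning on $\lambda$ gives $\psi(r)=\mathbb E[\lambda\,\psi_\circ(r\lambda)]$, where
$$\psi_\circ(s)=\frac2\pi\int_0^{\pi/2}\frac{\sin\phi}{1+e^{s\sin\phi}}\,d\phi.$$
Using $2\phi/\pi\le\sin\phi\le\phi$ and the substitution $z=s\phi$, we obtain
$$\frac{c}{(1+s)^{2}}\le\psi_\circ(s)\le\frac{C}{(1+s)^{2}},\qquad|\psi_\circ'(s)|\le\frac{C}{(1+s)^{3}},\qquad s^2\psi_\circ(s)\to\frac2\pi\int_0^\infty\frac{z\,dz}{1+e^z}=\frac\pi6.$$
Thus $s|\psi_\circ'(s)|\le C\psi_\circ(s)$, and taking expectations gives the derivative bound. The limits follow from dominated convergence, with Fatou's lemma for $r^2\psi(r)$ when $\beta=\infty$. $\square$

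# B Missing Proofs in Section 4

## B.1 Proof of Lemma 2

Proof: Write $b_k=s_kq_k$ and $e_k=1/s_k$. Substituting (2) in the definition of $D_k$ gives its three blocks:
$$\begin{aligned}u_k^\top D_ku_k&=\delta_k-\delta_{k+1}-\|q_{k+1}\|^2,\\ p_k&=b_k-R_{k+1}^\top q_{k+1},\\ P_kD_kP_k&=q_kq_k^\top+R_kR_k^\top-R_{k+1}^\top R_{k+1}.\end{aligned} \tag{13}$$
The last line gives $\max(\|q_k\|^2,\|R_k\|^2)\le\|D_k\|+\|R_{k+1}\|^2$. Downward induction from $R_N=0$ proves the bounds on $q_k$ and $R_k$. The first line and $\delta_N=0$ then bound $\delta_k$. Also $\|p_k\|\le\|D_k\|$.

Conversely, let $\xi\in\mathcal M$ and $\epsilon>0$ satisfy $1+\epsilon^2\delta_k>0$ for all $k$. Starting from $q_N=0$, compute
$$e_k=\epsilon(1+\epsilon^2\delta_k)^{-1/2},\qquad b_k=p_k+R_{k+1}^\top q_{k+1},\qquad q_k=e_kb_k, \tag{14}$$
and define $W$ by (2). Then $q_k\perp u_k$ and $W_k^\top u_k=s_ku_{k-1}$, so $W$ has coordinates $(\epsilon,\xi)$. This gives a smooth inverse. $\square$

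## B.2 Proof of Lemma 3

Proof: By (1), $\|V\|\ge\|a_1\|\|g\|$. Since $g\ne0$, every stationary point has $a_1=0$, and hence $w=0$. Every accumulation point of a gradient trajectory as $t\to\infty$ is stationary. By (1) and convexity,
$$\frac d{dt}\|W\|^2=2Ng^\top w,\qquad g^\top w\le\ln2-L(w). \tag{15}$$
So a collapsing trajectory has nonincreasing norm, and $w\to0$.

On any other trajectory, eventually $L\le\ln2-c$. Then $w\ne0$, and there is no accumulation point, so $\|W\|\to\infty$. Lemma 2 and (2) force $\sigma\to\infty$, and (3) gives $r\sim\sigma^N$. Finally, $\mu r(1-\cos\theta)\le\ln2$ gives $\theta\to0$. $\square$

## B.3 Proof of Lemma 4

Proof: By (2) and induction, $W_k\cdots W_1g=s_1\cdots s_k(\rho u_k+z_k)$, where $z_k\perp u_k$ and
$$z_0=\zeta,\qquad z_k=\rho e_k^2b_k+e_kR_kz_{k-1}. \tag{16}$$
Thus (1) becomes $W_k'=\sigma^2e_ku_k(\rho u_{k-1}+z_{k-1})^\top$.

Differentiate $W_k^\top u_k=s_ku_{k-1}$, and separate the components along and orthogonal to $u_{k-1}$. With $u_N'=0$, this gives
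$$s_ks_k'=\sigma^2\rho+b_k^\top u_k',\qquad u_{k-1}'=\frac{z_{k-1}}{1+\epsilon^2\delta_k}+e_kR_k^\top u_k'. \tag{17}$$
The case $k=N$ gives $\epsilon'=-\rho\epsilon$. Since $D_k'=0$ and $P_kW_k'=0$, the remaining coordinates satisfy
$$\delta_k'=2b_k^\top u_k',\qquad p_k'=P_k'D_ku_k+P_kD_ku_k',\qquad R_k'=P_k'R_k+(q_ku_{k-1}^\top+R_k)P_{k-1}', \tag{18}$$
where $P_k'=-u_k'u_k^\top-u_ku_k'^\top$.

Formulas (14) and (13) express $e_k/\epsilon$, $b_k$, $q_k$ and $D_k$ as analytic functions near $\{0\}\times\mathcal E$. Hence (16)–(18) are linear in $(\rho,\zeta)$ with analytic coefficients. These coefficients define $X,Y,F,A$.

For $(\rho,\zeta)=(1,0)$, every $z_k$ is divisible by $\epsilon^2$. The same is then true of every $u_k'$ and of all the expressions in (18). So $X/\epsilon^2$ is analytic. Unrolling (17) gives
$$u_0'=\frac{\zeta}{1+\epsilon^2\delta_1}+\sum_{i=1}^{N-1}\frac{e_1\cdots e_i}{1+\epsilon^2\delta_{i+1}}R_1^\top\cdots R_i^\top z_i. \tag{19}$$
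Hence $F/\epsilon^3$ is analytic. For $\rho=0$, each $z_i$ is divisible by $\epsilon^i$, so $(A-I)/\epsilon^2$ is analytic.

The first part of (6) follows from (4) and (5). By (17), $(\ln r)'=\sum_ks_k'/s_k=O(|\rho|+\|\zeta\|)$. Together with Lemma 1(ii), this gives the second part.

Now suppose $p_1=\dots=p_j=0$, and take $(\rho,\zeta)=(1,0)$. For $1\le i\le j+1$, (14) and (16) give
$$b_i=\epsilon^{j+1-i}\big(R_{i+1}^\top\cdots R_{j+1}^\top p_{j+1}+O(\epsilon)\big),\qquad z_i=\epsilon^{j+3-i}\big(R_{i+1}^\top\cdots R_{j+1}^\top p_{j+1}+O(\epsilon)\big).$$
These $j+1$ terms contribute equally to (19) at order $\epsilon^{j+3}$, and the other terms are $O(\epsilon^{j+4})$. This proves (7).

If all $p_k$ vanish, then all $b_k$ vanish and $F=0$. If $R_1=0$, then $F=0$ by (19). $\square$

## B.4 Proofs of Lemmas 5 and 6

Proof of Lemma 5: In $G_M$, (4) gives $\rho=\psi(1-O(\epsilon^4))$. So $\psi/2\le\rho\le\psi$, $\epsilon$ decreases, and $r$ stays bounded below by (3). The only possible exit is through $\|\eta\|=\epsilon^2\psi$.

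Put $U=\|\eta\|/(\epsilon^2\psi)$. Whenever $\epsilon$ and $\|\eta\|$ are small, $\psi$ is small too, and (6) gives
$$U'\le-\tfrac\mu2U+C\epsilon.$$
This is negative at $U=1$, which proves invariance. The lower bound on $r$ excludes collapse. On any non-collapsing trajectory, the same inequality and Lemma 3 give $U\to0$, so the trajectory enters $G_M$.

Finally, (5) gives $\|\xi'\|\le C\rho\epsilon^2=-\frac C2(\epsilon^2)'$ in $G_M$. Integrating proves the last claim. $\square$

Proof of Lemma 6: For (i), (6) gives $(\ln(\psi\epsilon^m))'\to0$. Hence $z=\eta/(\psi\epsilon^m)-f/\mu$ satisfies $z'=-\mu z+o(1)(1+\|z\|)$, and $z\to0$.

For (ii), $\eta'=-\mu\eta+o(1)\|\eta\|$. If $\eta$ vanishes at a sufficiently late time, it remains zero by Grönwall's inequality. Otherwise $\ln\|\eta\|\sim-\mu\tau$. Lemma 3 gives $\tau\sim\int_0^tr^{1-2/N}$. $\square$

## B.5 Proof of Proposition 1

We use two known results.

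- **Gradient inequality [12].** If $f$ is real-analytic near $0$ and $f(0)=0$, then $\|\nabla f\|\ge c|f|^\gamma$ near $0$ for some $c>0$ and $\gamma\in(0,1)$.
- **Unstable fixed points [9, Theorem 2].** Consider a $C^1$ self-map of $\mathbb R^n$ whose derivative is invertible everywhere. The points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set.

Proof: Fix $M$, and let $K$ be the set of collapsing points with $\|W\|\le M$. It is compact, and it is forward invariant by Lemma 3. It suffices to show that $K$ is null. We work in the ball of radius $M+1$, where $c\le\|g\|\le C$.

**Step 1: finite length.** Let $f(W)=W_N\cdots W_1v$. By homogeneity, its gradient inequality holds on the whole ball. Write $g=\|g\|Qv$ with $Q$ orthogonal, and apply the inequality at $(W_1Q,W_2,\dots,W_N)$. With $E=L-\ln2\ge0$, (15) gives
$$\|V\|\ge c|g^\top w|^\gamma\ge cE^\gamma\quad\text{on }K.$$
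Thus $-\frac d{dt}E^{1-\gamma}\ge c\|V\|$ while $E>0$. If $E$ reaches zero, the trajectory is stationary from then on. Every trajectory in $K$ therefore has finite length and converges.

**Step 2: linearization.** Let $J$ be the Jacobian of $W\mapsto w$. Put $H=\sum_ig_i\nabla_W^2w_i$ and $\chi=\|H\|$. Then
$$DV=H-J^\top\nabla^2L\,J.$$
The matrix $H$ is symmetric and Lipschitz in $W$. Its diagonal blocks vanish, so its trace is zero. For $k\ge2$, its $(1,k)$ block has norm
$$\|H_{1k}\|=\|a_k\|\,\|W_{k-1}\cdots W_2\|\,\|g\|.$$
The blocks of $J$ thus satisfy $\|J_k\|=\|a_k\|\|W_{k-1}\cdots W_1\|\le C\|H_{1k}\|$ for $k\ge2$, and $\|J_1\|=\|a_1\|\le C\|H_{12}\|$. Hence
$$\|DV-H\|\le C\chi^2,\qquad\operatorname{div}V\ge-C_0\chi^2. \tag{20}$$

At a stationary point with $\chi>0$, the symmetric matrix $DV$ has a positive eigenvalue. If $J=0$, this holds because $DV=H$ is nonzero and traceless. If $J\neq0$, note that $J_1=0$ there, so some $H_{1k}\ne0$. Then $DV$ has a zero $(1,1)$ block and a nonzero $(1,k)$ block, so it is indefinite.

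Apply the result on unstable fixed points to the time-one map. It shows that $\chi(W(t))\to0$ for almost every initial point in $K$.

**Step 3: a lower bound on volume contraction.** Put $I(t)=\int_0^t\chi^2$. By Liouville's formula and (20), the time-$t$ map has Jacobian determinant at least $e^{-C_0I(t)}$. It is injective and maps $K$ into $K$. So, for measurable $\Psi\ge0$,
$$\int_K\Psi(W(t))\,e^{-C_0I(t)}\,dW(0)\le\int_K\Psi. \tag{21}$$

The function $\Psi=r^{-1/2}$ is integrable on $K$. Indeed, $r=\prod_k\|W_k^\top u_k\|$, where $u_k$ depends only on later layers, so we may integrate over $W_1,W_2,\dots$ in turn. By (21), almost every trajectory in $K$ satisfies
$$\int_1^\infty r^{-1/2}e^{-C_0I(t)}\,t^{-9/8}\,dt<\infty.$$
Also $r\le M\|a_1\|\le C\|V\|$, so $\int_0^\infty r^2dt\le C$. Thus $r^2\le C/t$ on at least half of $[t/2,t]$. That interval contributes at least $c\,t^{1/8}e^{-C_0I(t)}$ to the convergent integral above. Consequently
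$$I(t)\ge\frac{\ln t}{8C_0}\quad\text{for all large }t. \tag{22}$$

**Step 4: few points move slowly.** For a small constant $\delta>0$, let $T(W)\in[0,\infty]$ be the time the trajectory from $W$ takes to travel arc length $\delta\chi(W)$. We claim that, for some $a_*>0$ and all $0<a\le a_*$,
$$\operatorname{vol}\{W\in K:\ a<\chi\le2a,\ T>t\}\le Ce^{-at/(2n)}. \tag{23}$$

Cover $K\cap\{a<\chi\le2a\}$ by at most $C(\delta a)^{-n}$ balls of radius $\delta a$ with centers in this set. Fix one ball, and let $H_*$ be the value of $H$ at its center. By (20), if $\delta$ and $a_*$ are small, then $\|DV-H_*\|\le a/(8n^2)$ on the concentric ball of radius $3\delta a$.

Since $H_*$ is traceless, its top eigenvalue is at least $a/n$. Choose $\alpha\in[a/(2n),a/n]$ at distance at least $a/(8n^2)$ from its spectrum. This is possible because the excluded intervals have total length at most $a/(4n)$.

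Define the quadratic form $\mathcal Q(z)=z^\top\operatorname{sgn}(H_*-\alpha I_n)z$. If $z(t)$ is the difference of two trajectories in the larger ball, then
$$\frac d{dt}\mathcal Q(z)\ge2\alpha\mathcal Q(z)+2z^\top|H_*-\alpha I_n|z-\frac{2a}{8n^2}\|z\|^2\ge2\alpha\mathcal Q(z).$$
If $z(0)$ is parallel to a fixed top eigenvector, this yields $\|z(t)\|\ge e^{\alpha t}\|z(0)\|$.

Points of the set in (23) that start in the smaller ball stay in the larger ball until time $t$. On each line parallel to that eigenvector, they therefore form a set of diameter at most $6\delta ae^{-\alpha t}$. By Fubini's theorem, their volume is at most $C(\delta a)^ne^{-\alpha t}$. Summing over the cover proves (23).

Summing over dyadic $a$ now shows that
$$\Psi=\chi\,e^{\chi T/(8n)}\,\mathbb 1_{\{0<\chi\le a_*\}}$$
is integrable on $K$.

**Step 5: contradiction.** Apply (21) with this $\Psi$ at integer times $t$, and sum with weights $t^{-2}$. For almost every trajectory in $K$, we get $\Psi(W(t))\le t^2e^{C_0I(t)}$ at all large integer times. Combine this with $\chi\to0$ and (22). At each large integer time with $\chi\ge1/t$,
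$$\chi T\le8n\big(C_0I(t)+3\ln t\big)\le CI(t). \tag{24}$$

Take such a trajectory and a large integer $t_0$ with $I(t_0)\ge1$. Write $\chi_i$ and $T_i$ for the values at time $t_i$, and define
$$t_{i+1}=\begin{cases}t_i+\lceil T_i\rceil,&\chi_i\ge1/t_i,\\ t_i+1,&\chi_i<1/t_i.\end{cases}$$
Let $\ell_i$ be the arc length on $[t_i,t_{i+1}]$. By Step 1, $\sum_i\ell_i<\infty$.

In the first case, $\ell_i\ge\delta\chi_i$. Since $\chi$ is Lipschitz, $\chi\le C\chi_i$ until time $t_i+T_i$. On the remaining interval, which has length less than one, $\chi\le C\ell_i$. By (24),
$$I(t_{i+1})-I(t_i)\le C\chi_i^2T_i+C\ell_i^2\le C\ell_iI(t_i).$$
In the second case, $I(t_{i+1})-I(t_i)\le C(t_i^{-2}+\ell_i^2)$.

In both cases $I(t_{i+1})\le(1+C\ell_i+Ct_i^{-2})I(t_i)$. Hence $I$ is bounded, which contradicts (22). The properties we derived for almost every point of $K$ thus hold together at no point, so $K$ is null. $\square$
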